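# Hypomonotone proximal methods in reflexive Banach spaces: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gárciga Otero and Iusem on the inexact proximal-extragradient and proximal-projection methods for locally maximal hypomonotone operators in reflexive Banach spaces. Under their assumptions on the regularizing function and the parameters, and with their bound on the distance from the starting point to the solution set, the localized iterates exist and are bounded. Their weak accumulation points are zeroes of the operator, provided, for the projection method, that the errors tend to zero. The proof uses only basic convex analysis and Zorn's lemma, and it covers the global case as well. It also shows that the relative error test of the projection method can be omitted, while an example shows that the assumption of vanishing errors cannot.

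**Key words:** hypomonotone operator, monotone polar, Bregman distance, hybrid proximal method, sandwich theorem.

## 1 Introduction

Let $B$ be a reflexive real Banach space with dual $B^*$, and let $T:B\to\mathcal P(B^*)$ be a point-to-set operator. This note concerns the problem

$$\text{find } x\in B \text{ with } 0\in T(x).$$

For a maximal monotone operator in a Hilbert space, the classical method is the proximal point algorithm, analyzed by Rockafellar [16]. Pennanen [15] showed that local convergence survives, for suitable stepsizes, when maximal monotonicity is required only of $T^{-1}+\rho I$, and only near the solutions. Inexact versions appear in [9] and [3], the former with relative errors of the kind introduced in [18, 19]. In Banach spaces the identity is replaced by the derivative of a convex function $f$; see [2, 8] for the monotone case.

Gárciga Otero and Iusem [7] joined these two lines of work. They defined hypomonotonicity relative to $f$ and proposed two inexact methods. Their Theorem 3 treats both methods for operators that are maximal hypomonotone in a set $U\times V\subset B\times B^*$, and it builds on their global Theorems 1 and 2. The proof transfers maximality from $T$ to a Yosida regularization and computes the resolvent of the latter. It then imports solvability of the subproblems from the monotone theory in [8], and finally localizes the argument.

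We know of no other proof of that theorem. The later works closest to it have different settings. The short argument in [11] relies on averaged resolvents in Hilbert spaces. In [12] the regularization of [7] is applied to a different iteration in Euclidean spaces. The local analysis by half-spaces in [5] is carried out in $\mathbb R^n$, and the local Minty theorem of [10] concerns monotone operators and the duality mapping.

Our aim is to prove all three theorems of [7] by one direct argument. We put $G=T\cap(U\times V)$ and work with its *polar* $G^\circ$, the set of all pairs that satisfy the hypomonotonicity inequality against every element of $G$. One application of the Hahn–Banach theorem solves each subproblem exactly in $G^\circ$ (Section 3). Limits of pairs in $G^\circ$ produced by the methods are again in $G^\circ$ (Section 4). Neither fact requires $T$ to be maximal. Maximality enters only at the end, to say that a pair of $G^\circ$ lying in $U\times V$ belongs to $T$ (Section 5).

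Thus we need no resolvents, and we quote no sum, surjectivity or convergence theorem for monotone operators. Nor do we have to transfer maximality, either to the regularization or from the parameter $\rho$ to the larger parameters $\rho_k$ used by the methods. The local argument in [7] uses both transfers, and the first can fail (Remark 2).

The ingredients have known sources. The polar is the hypomonotone analogue of the monotone polar of [14]. Lemma 2 is an extension result of Debrunner–Flor type [4]. Its proof adapts the argument of Simons and Zălinescu [17], based on Fitzpatrick's function [6], in the sandwich form of [1]; see also [13]. The estimates in Proposition 1 and Lemma 3 are essentially those of [7, 19], and we prove them again. Our contribution is the reduction to the polar, the auxiliary function in Lemma 2 that absorbs $\rho_k-\rho$, and the treatment of the projection method without its error test. We also answer the question, left open in Section 4.2 of [7], of whether the assumption of vanishing errors can be dropped for that method (Remark 1).

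## 2 Preliminaries

We identify operators with their graphs and write $\langle x,v\rangle=v(x)$ for $x\in B$, $v\in B^*$. Arrows denote convergence in norm. The Fenchel conjugate of a function $h$ is written $h_*$.

We use the following facts of convex analysis (see, e.g., [20]). A finite lower semicontinuous convex function $h$ on a Banach space is continuous and equals its biconjugate. It satisfies the Fenchel–Young inequality, with equality exactly at subgradients. We also use the *sandwich theorem*: if $F$ is a proper convex function on a normed space and $\Psi\le F$ is finite, concave and continuous, then some continuous affine function $\ell$ satisfies $\Psi\le\ell\le F$. This is the Hahn–Banach separation of the epigraph of $F$ from the open set below the graph of $\Psi$.

Throughout, $f:B\to\mathbb R$ is strictly convex and Gâteaux differentiable, with Bregman distance

$$D_f(y,x)=f(y)-f(x)-\langle y-x,f'(x)\rangle .$$

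We write $D$ for $D_f$, and $D(C,x)=\inf_{s\in C}D(s,x)$. The following assumptions, labeled as in [7], are always in force.

**H1:** For all $s\in B$ and $r\ge0$, the set $\{x \mid D(s,x)\le r\}$ is bounded.

**H2:** If $C\subset B$ is bounded and $t>0$, then $\inf\{D(y,x)\mid x\in C,\ \|y-x\|=t\}>0$.

**H3:** On each bounded set, $f'$ is uniformly continuous.

**H4:** $f'(B)=B^*$.

By H4 and strict convexity, $f_*$ is finite, continuous and Gâteaux differentiable, and

$$g:=f_*'=(f')^{-1}.$$

As in [7], we assume that $g(0)=0$ and that $g$ is continuous at $0$. We also normalize $f(0)=0$, which is implicit there. Then $f_*=D_{f_*}(\cdot,0)\ge0$.

The function $w\mapsto D(w,x)-D(w,p)$ is affine with slope $f'(p)-f'(x)$. This gives the four-point identity

$$D(w,x)-D(w,p)=D(y,x)-D(y,p)+\langle y-w,f'(x)-f'(p)\rangle. \tag{1}$$

From $f_*(f'(x))=\langle x,f'(x)\rangle-f(x)$ we also get

$$D_{f_*}(f'(x),f'(y))=D(y,x). \tag{2}$$

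Assumption H2 will be used in the following form.

**Lemma 1.** *Each function $D(\cdot,x)$ is coercive. If $\{x^k\}$ is bounded and*

$$\frac{D(y^k,x^k)}{1+\|y^k-x^k\|}\to0,$$

*then $y^k-x^k\to0$.*

*Proof.* Fix a bounded set $C$ and $t>0$, and let $m>0$ be the infimum in H2. The function $D(\cdot,x)$ is convex and vanishes at $x$. Hence $D(y,x)\ge (m/t)\|y-x\|$ whenever $x\in C$ and $\|y-x\|\ge t$, which gives coercivity. With $C=\{x^k\mid k\ge0\}$, the quotient in the statement is at least $m/(1+t)$ whenever $\|y^k-x^k\|\ge t$. So this happens for only finitely many $k$. $\square$

## 3 The polar of an $f$-hypomonotone set

Fix $\rho>0$.

**Definition 1.** *Two pairs $(z,v),(z',v')\in B\times B^*$ are compatible if*

$$\langle z+\rho g(v)-z'-\rho g(v'),\,v-v'\rangle\ge0. \tag{3}$$

*The polar $G^\circ$ of a set $G\subset B\times B^*$ consists of the pairs compatible with every element of $G$. The set $G$ is $(f,\rho)$-hypomonotone if $G\subset G^\circ$.*

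This is the notion of hypomonotonicity in [7], because $\langle g(v)-g(v'),v-v'\rangle=D_{f_*}(v,v')+D_{f_*}(v',v)$. Putting $\rho=0$ in (3) gives ordinary monotonicity.

**Definition 2** ([7]). *The operator $T$ is maximal $(f,\rho)$-hypomonotone in $W\subset B\times B^*$ if $G=T\cap W$ is $(f,\rho)$-hypomonotone and every $(f,\rho)$-hypomonotone set $T'\supset G$ satisfies $T'\cap W=G$.*

Adding one element of $G^\circ$ to $G$ preserves hypomonotonicity. Hence such an operator satisfies

$$G^\circ\cap W=G. \tag{4}$$

We now solve the proximal equation in the polar of an arbitrary hypomonotone set.

**Lemma 2.** *Let $G$ be $(f,\rho)$-hypomonotone, and let $x\in B$, $\delta>0$ and $\theta\ge\rho$. Then there is $(z,v)\in G^\circ$ such that*

$$\delta v+f'(z+\theta g(v))-f'(x)=0. \tag{5}$$

*Proof.* By Zorn's lemma, the monotone set $\{(z'+\rho g(v'),v')\mid (z',v')\in G\}$ lies in a maximal monotone set $A$. Consider its Fitzpatrick function

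$$F(a,u)=\langle a,u\rangle-\inf_{(a',u')\in A}\langle a-a',u-u'\rangle .$$

It is convex, being a supremum of affine functions. The infimum is zero on $A$ and, by maximality, negative elsewhere. Thus $F(a,u)\ge\langle a,u\rangle$, with equality on $A$.

Define a continuous, convex and Gâteaux differentiable function on $B^*$ by

$$h(u)=\delta^{-1}f_*(f'(x)-\delta u)+(\theta-\rho)f_*(u).$$

Its second term is nonnegative. Applying the Fenchel–Young inequality to the first, we get $h_*(-a)\le\delta^{-1}[f(a)-\langle a,f'(x)\rangle]$ for all $a\in B$. So $h_*$ is finite, hence continuous.

Since $F(a,u)\ge\langle a,u\rangle\ge-h(u)-h_*(-a)$, the sandwich theorem and reflexivity provide $(q,v)\in B\times B^*$ and $c\in\mathbb R$ with

$$F(a,u)\ \ge\ \langle a,v\rangle+\langle q,u\rangle+c\ \ge\ -h(u)-h_*(-a)\qquad\text{for all }(a,u). \tag{6}$$

The second inequality in (6) says that

$$c\ \ge\ \sup_a\,[\langle -a,v\rangle-h_*(-a)]+\sup_u\,[\langle -q,u\rangle-h(u)]\ =\ h(v)+h_*(-q).$$

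The first one then gives

$$\langle a-q,u-v\rangle\ \ge\ h(v)+h_*(-q)+\langle q,v\rangle\ \ge\ 0\qquad\text{for all }(a,u)\in A. \tag{7}$$

By maximality, $(q,v)\in A$. Taking $(a,u)=(q,v)$ in (7) forces equality in the Fenchel–Young inequality, so that

$$q=-h'(v)=g(f'(x)-\delta v)-(\theta-\rho)g(v).$$

Put $z=q-\rho g(v)$. Then $z+\theta g(v)=g(f'(x)-\delta v)$, which is (5). Finally, $(z,v)\in G^\circ$ because $(q,v)\in A$. $\square$

## 4 The inexact methods

### 4.1 The extragradient and projection steps

Fix $\sigma\in[0,1)$ and parameters satisfying $\gamma_k\ge\gamma>0$ and $\rho\le\rho_k\le\bar\rho$. To a point $x^k$ and a pair $(z^k,v^k)\in B\times B^*$ we associate

$$y^k=z^k+\rho_kg(v^k),\qquad e^k=\gamma_kv^k+f'(y^k)-f'(x^k),\qquad H_k=\{w\in B\mid\langle w-y^k,v^k\rangle\le0\}. \tag{8}$$

The two methods of [7] are as follows.

**Algorithm 1** (proximal-extragradient)

1. Choose $(z^k,v^k)\in T$ such that
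$$D\big(y^k,\,g(f'(x^k)-\gamma_kv^k)\big)\le\sigma D(y^k,x^k). \tag{9}$$
2. Set $x^{k+1}=g(f'(x^k)-\gamma_kv^k)$.

**Algorithm 2** (proximal-projection)

1. Choose $(z^k,v^k)\in T$ such that
$$\langle y^k-x^k,e^k\rangle\le\sigma D(y^k,x^k). \tag{10}$$
2. Let $x^{k+1}$ minimize $D(\cdot,x^k)$ over $H_k$.

The last minimizer exists and is unique. Indeed, $H_k$ is a nonempty closed convex subset of a reflexive space, and $D(\cdot,x^k)$ is continuous, strictly convex and coercive.

Call $(z^k,v^k)$ *exact* if $e^k=0$. An exact pair passes both tests, since the left sides of (9) and (10) then vanish. By Lemma 2 with $(x,\delta,\theta)=(x^k,\gamma_k,\rho_k)$, the polar of every $(f,\rho)$-hypomonotone set contains an exact pair.

The estimates for a single step do not involve $T$.

**Proposition 1.** *Let $x^k$ and $(z^k,v^k)$ be arbitrary. If $(s,0)$ is compatible with $(z^k,v^k)$, then $s\in H_k$. Moreover, every $w\in H_k$ satisfies:*

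*i)* $D(w,y^k)+D(y^k,x^k)\le D(w,x^k)+\langle y^k-w,e^k\rangle$;

*ii)* $D(w,x^{k+1})+(1-\sigma)D(y^k,x^k)\le D(w,x^k)$, *if* (9) *holds and $x^{k+1}$ is as in Algorithm 1;*

*iii)* $D(w,x^{k+1})+D(x^{k+1},x^k)\le D(w,x^k)$, *if $x^{k+1}$ is as in Algorithm 2.*

*Proof.* Since $g$ is monotone and $g(0)=0$, we have $\langle g(v^k),v^k\rangle\ge0$. Compatibility therefore gives

$$\langle y^k-s,v^k\rangle\ge\langle z^k+\rho g(v^k)-s,v^k\rangle\ge0,$$

that is, $s\in H_k$. The three inequalities follow from (1) with $x=x^k$.

For (i), take $y=p=y^k$. The last term of (1) is $\langle y^k-w,\gamma_kv^k-e^k\rangle\ge-\langle y^k-w,e^k\rangle$.

For (ii), take $y=y^k$ and $p=x^{k+1}$. The last term is $\gamma_k\langle y^k-w,v^k\rangle\ge0$, and (9) bounds $D(y,p)$.

For (iii), take $y=p=x^{k+1}$. The last term is nonnegative by the first order optimality condition for $x^{k+1}$. $\square$

### 4.2 Convergence analysis

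**Theorem 1.** *Let $f$ be as in Section 2, and let $G\subset B\times B^*$ contain a pair $(s,0)$. Let $\{x^k\}$ be generated by Algorithm 1 or Algorithm 2, with $(z^k,v^k)\in G^\circ$ for all $k$. Then*

*i) $\{x^k\}$ is bounded;*

*ii) $(\bar x,0)\in G^\circ$ for every weak accumulation point $\bar x$ of $\{x^k\}$, provided that $e^k\to0$ in the case of Algorithm 2.*

*Proof.* Proposition 1 applies with $w=s$. So $\{D(s,x^k)\}$ is nonincreasing, and (i) follows from H1. The successive differences of this sequence tend to zero. We deduce that, for both algorithms,

$$y^k-x^k\to0\qquad\text{and}\qquad e^k\to0. \tag{11}$$

For Algorithm 1, Proposition 1(ii) and (9) give $D(y^k,x^k)\to0$ and $D(y^k,x^{k+1})\to0$. By Lemma 1, $y^k-x^k\to0$ and $y^k-x^{k+1}\to0$. Hence $e^k=f'(y^k)-f'(x^{k+1})\to0$ by H3.

For Algorithm 2, Proposition 1(iii) gives $D(x^{k+1},x^k)\to0$. Proposition 1(i) with $w=x^{k+1}$ gives

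$$D(y^k,x^k)\le D(x^{k+1},x^k)+\|e^k\|\big(\|y^k-x^k\|+\|x^k-x^{k+1}\|\big).$$

Since $e^k\to0$ and $\{x^k\}$ is bounded, Lemma 1 yields (11).

By (11) and H3, $\gamma_kv^k=e^k+f'(x^k)-f'(y^k)\to0$. Thus $v^k\to0$ and $g(v^k)\to0$, and so

$$z^k+\rho g(v^k)-x^k=y^k-x^k-(\rho_k-\rho)g(v^k)\to0.$$

Fix $(z',v')\in G$ and write (3) for $(z,v)=(z^k,v^k)$. Along a subsequence on which $x^k$ tends weakly to $\bar x$, the first factor converges weakly and the second in norm. The limit is $\langle\bar x-z'-\rho g(v'),-v'\rangle\ge0$, so $(\bar x,0)$ is compatible with $(z',v')$. $\square$

The global results, Theorems 1 and 2 of [7], follow at once.

**Corollary 1.** *Let $f$ be as in Section 2, and let $T$ be maximal $(f,\rho)$-hypomonotone in $B\times B^*$. Then both algorithms are well defined from any $x^0$. If $T$ has a zero, every sequence they generate is bounded. Its weak accumulation points are then zeroes of $T$, provided that $e^k\to0$ in the case of Algorithm 2.*

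*Proof.* By (4), $T^\circ=T$. Apply Lemma 2 and Theorem 1 with $G=T$. $\square$

**Remark 1.** The test (10) was not used in the convergence proof, and it will not be used in that of Theorem 2. All our results therefore hold for Algorithm 2 with this test deleted.

In contrast, the assumption $e^k\to0$ cannot be deleted, even when (10) holds with $\sigma=0$. Take $B=\mathbb R$, $f(x)=x^2/2$, $T(x)=x$ and $\gamma_k=\rho_k=\rho=1$, so that $T^\circ=T$. Put

$$x^k=2+2^{-k},\qquad z^k=v^k=x^{k+1}/2.$$

Then $y^k=x^{k+1}<x^k$ and $e^k=1-2^{-k-2}>0$, so (10) holds. The projection of $x^k$ onto $H_k=(-\infty,y^k]$ is $x^{k+1}$. Thus Algorithm 2 can generate this sequence, whose limit $2$ is not a zero of $T$.

## 5 Locally $f$-hypomonotone operators

The explicit starting condition in [7] is stated in terms of two further assumptions on $f$.

**H5:** For some nondecreasing $\phi:(0,\infty)\to(0,\infty)$, we have $f_*(t(u-u'))\le\phi(t)D_{f_*}(u,u')$ for all $t>0$ and $u,u'\in B^*$.

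**H6:** For some nondecreasing $\psi:(0,\infty)\to(0,\infty)$, the inequality $f_*(u)\le\psi(\lambda)$ implies $\|g(u)\|\le\lambda$.

Let $S=T^{-1}(0)$. We consider a closed convex set $U\subset B$ with $S\cap U\ne\emptyset$, a set $V\subset B^*$, and numbers $\alpha,\beta,\eta>0$ such that

$$\{v\mid f_*(v)\le\alpha\}\subset V,\qquad \{a+b\mid D(S\cap U,a)\le\beta,\ \|b\|\le\eta\}\subset U. \tag{12}$$

Put

$$G=T\cap(U\times V),\qquad \varepsilon=\min\left\{\beta,\ \frac{\alpha}{\phi(1/\gamma)},\ \frac{\psi(\eta/\bar\rho)}{\phi(1/\gamma)}\right\}. \tag{13}$$

Since $0\in V$, we have $(s,0)\in G$ for every $s\in S\cap U$. It remains to check that the exact pair supplied by Lemma 2 lies in $U\times V$.

**Lemma 3.** *In this setting, if $D(S\cap U,x^k)\le\varepsilon$, then every exact pair $(z^k,v^k)\in G^\circ$ belongs to $U\times V$.*

*Proof.* Apply Proposition 1(i) with $e^k=0$ and take the infimum over $w\in S\cap U\subset H_k$. This gives

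$$D(S\cap U,y^k)+D(y^k,x^k)\le\varepsilon.$$

In particular $D(S\cap U,y^k)\le\beta$. Since $v^k=\gamma_k^{-1}(f'(x^k)-f'(y^k))$, H5 and (2) give

$$f_*(v^k)\le\phi(1/\gamma)\,D(y^k,x^k)\le\min\{\alpha,\psi(\eta/\bar\rho)\}.$$

Hence $v^k\in V$, and $\|\rho_kg(v^k)\|\le\eta$ by H6. By (12), $z^k=y^k-\rho_kg(v^k)\in U$. $\square$

We can now prove Theorem 3 of [7].

**Theorem 2.** *Let $f$ be as in Section 2 and satisfy H5 and H6. Let $U$ be closed and convex with $S\cap U\neq\emptyset$, assume* (12), *and let $T$ be maximal $(f,\rho)$-hypomonotone in $U\times V$. Take $\sigma\in[0,1)$, $\gamma_k\ge\gamma>0$ and $\rho\le\rho_k\le\bar\rho$. Suppose that $D(S\cap U,x^0)\le\varepsilon$, with $\varepsilon$ given by* (13). *Then, for each of Algorithms 1 and 2:*

*a) At every iteration, step 1 can be performed with $(z^k,v^k)\in U\times V$. Every such choice gives $x^{k+1}\in U$ and $D(S\cap U,x^{k+1})\le\varepsilon$.*

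*b) Every sequence $\{x^k\}$ generated in this way is bounded. Its weak accumulation points belong to $S\cap U$, provided that $e^k\to0$ in the case of Algorithm 2.*

*Proof.* a) Suppose inductively that $D(S\cap U,x^k)\le\varepsilon$. Lemma 2 gives an exact pair in $G^\circ$. It lies in $U\times V$ by Lemma 3, hence in $T$ by (4). So it is a valid choice in step 1.

Any valid choice in $U\times V$ belongs to $G\subset G^\circ$. Proposition 1 then gives $D(s,x^{k+1})\le D(s,x^k)$ for all $s\in S\cap U$. Therefore $D(S\cap U,x^{k+1})\le\varepsilon\le\beta$, and $x^{k+1}\in U$ by (12).

b) By Theorem 1, $\{x^k\}$ is bounded and, under the stated proviso, each weak accumulation point $\bar x$ satisfies $(\bar x,0)\in G^\circ$. Since $U$ is weakly closed and $0\in V$, this pair lies in $U\times V$. By (4) it belongs to $G$, that is, $\bar x\in S\cap U$. $\square$

**Remark 2.** The proof of Lemma 3 in [7] asserts that if $T$ is maximal $(f,\rho)$-hypomonotone in $U\times V$, then its regularization

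$$T_\rho=\{(z+\rho g(v),v)\mid (z,v)\in T\}$$

is maximal monotone in the same set. This can fail, because the change of variables moves $U\times V$. Take $B=\mathbb R$, $f(x)=x^2/2$, $\rho=1$, $U=[-1,1]$, $V=\mathbb R$ and

$$T=(\{0\}\times\mathbb R)\cup\{(2,-2)\}.$$

Here $G=\{0\}\times\mathbb R=G^\circ$, so $T$ is maximal $(f,1)$-hypomonotone in $U\times V$. Yet $T_1\cap(U\times V)$ contains $(0,-2)$ and $(-1,-1)$, and so it is not monotone. The proof above does not use this assertion, and it shows that Theorem 3 of [7] holds as stated.
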